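\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\mathtt{cost}}
\newcommand{\ascore}{\mathtt{ascore}}
\newcommand{\nscore}{\mathtt{nscore}}
\newcommand{\children}{\mathtt{children}}
\newcommand{\actions}{\mathtt{actions}}
\newcommand{\fathom}{\mathtt{fathom}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\pdim}{Pdim}

\title{Simpler and Sharper Sample Complexity Bounds for Branch-and-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
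Integer programming solvers rely on branch-and-cut, a tree search whose choices are guided by weighted scoring rules. When the weights are learned from example instances, one needs to know how many examples are enough. Balcan, Prasad, Sandholm, and Vitercik addressed this question for \emph{path-wise} scoring rules. For a search of depth $\Delta$ with at most $b$ actions and $k$ children per node, they bounded the pseudo-dimension by $O(\Delta^2\log k+\Delta\log b)$. We give a short proof of their theorem that uses only a geometric sum and the fact that two distinct lines cross at most once. It yields the stronger bound $O(\Delta\log(kb))$, which is optimal in their model. The argument also handles combinations of any number of path-wise scoring rules, which they left open.
\end{abstract}

\section{Introduction}

Branch-and-cut (B\&C) solves an integer program (IP) by growing a tree of subproblems. Along the way it must decide which subproblem to visit, which cutting planes to add, and how to branch. Solvers commonly make these decisions by ranking the candidates with a weighted sum of scoring rules, and the size of the tree can depend heavily on the weights. It is therefore natural to fit the weights to a \emph{training set} of IPs from the intended application. A \emph{sample complexity bound} says how many training instances ensure that, for all weights at once, the measured performance is close to the expected performance on a new instance.

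Balcan, Prasad, Sandholm, and Vitercik~\cite{BPSV21Improved} proved such a bound for a general model of tree search with \emph{path-wise} scores, meaning that the scores at a node are determined by the path leading to it. Their main theorem states that, when node selection and action selection each mix two scoring rules, the resulting class of cost functions has pseudo-dimension
\begin{equation}\label{eq:old}
O(\Delta^2\log k+\Delta\log b).
\end{equation}
Here $\Delta$ bounds the depth, $b$ the number of actions available at a node, and $k$ the number of children of a node. The bound is polynomial in $\Delta$ even though the tree may be exponentially large. In this paper we give a simpler proof of it.

\subsection{Summary of main contributions}

Our main contribution is the proof in Section~\ref{sec:tree}. Over all parameter settings together, at most $(kb)^j$ different paths of depth $j$ can appear on a given input. Since scores are path-wise, every score the search could ever examine comes from one list of $O((kb)^\Delta)$ affine functions of a single parameter. The order of these functions changes only where two of them cross, and counting the crossings bounds the pseudo-dimension by $24\Delta\log(kb)$ (Theorem~\ref{thm:main}). This implies~\eqref{eq:old} under the same hypotheses.

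For comparison, the proof in~\cite{BPSV21Improved}, which extends an argument of Balcan et al.~\cite{BDSV18} and is the only earlier proof of~\eqref{eq:old} that we know, has four stages. It analyzes an auxiliary algorithm without fathoming tests, refining a partition of the action parameter one level of the tree at a time. It shows that the paths of the true search occur in the auxiliary tree. It then partitions the node parameter and checks that the execution is fixed on each resulting rectangle. Finally, it applies a general theorem on piecewise-structured function classes~\cite{BDDKSV21}. We keep only a version of the third stage. The count of paths replaces the first two, and a one-line inequality replaces the last. The term $\Delta^2\log k$, which came from multiplying a factor $k^jb$ over the levels $j$, disappears with the first stage.

We also record two further results, neither of which is needed for the main proof. First, with $p$ parameters the same argument gives $O(p\Delta\log(kb))$ (Theorem~\ref{thm:multi}). For path-wise rules, this answers the question in~\cite[Section~5]{BPSV21Improved} of whether more than two rules can be combined with a bound polynomial in the number of variables. Second, the order $\Delta\log(kb)$ cannot be improved in the general model (Theorem~\ref{thm:lower}).

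\subsection{Additional related research}

The method of our proof is due to Gupta and Roughgarden~\cite[Section~3.3]{GR17}. To bound the pseudo-dimension of one-parameter greedy heuristics, they list every object--attribute pair that could arise in any execution, cut the parameter interval where two scores cross, and observe that the execution is fixed on each piece. Our observation is that this method applies directly to path-wise tree search, with paths in the role of their object--attribute pairs. Sakaue and Oki~\cite{SO22} similarly use the fact that an ordering of scores determines an execution, in their study of best-first search on graphs.

Enumerating possibilities in advance is also familiar in the analysis of B\&C. For scores that need not be path-wise, Balcan et al.~\cite{BDSV18,BPSV21Sample} and Cheng and Basu~\cite{CB25} enumerate states of the entire search. Their bounds grow linearly with the number of nodes or rounds, which can be exponential in $\Delta$, so they do not imply~\eqref{eq:old}. Balcan et al.~\cite{BPSV22} range over all possible sets of branching constraints in order to study a different problem, that of learning the coefficients of cutting planes.

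\section{Main tree search model}

This section recalls the model and the learning problem of~\cite{BPSV21Improved}. Throughout, $\Delta$, $k$, and $b$ are positive integers, and $\log$ denotes the base-two logarithm.

\subsection{General model of tree search}

Algorithm~\ref{alg:TS} grows a tree $\tree$ from an input root $Q$, which has depth $0$. In each round it picks a leaf $v$ and either \emph{fathoms} it (closes it permanently) or gives it children. Three fixed functions describe the search. The set $\actions(\tree,v)$ contains the at most $b$ actions available at $v$. The list $\children(\tree,v,A)$ contains the at most $k$ nodes produced by action $A$. The Boolean function $\fathom$ decides whether to close a leaf. Leaves and actions are ranked by real-valued scores $\nscore$ and $\ascore$.

\begin{algorithm}[ht]
\caption{Tree search, in the model of~\cite{BPSV21Improved}}\label{alg:TS}
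\begin{algorithmic}[1]
\State $\tree\gets$ the tree whose only node is the input $Q$
\While{some leaf of $\tree$ is unfathomed}
  \State $v\gets$ an unfathomed leaf with the largest $\nscore(\tree,v)$\label{line:node}
  \If{$v$ has depth $\Delta$ or $\fathom(\tree,v,\mathtt{None})$}
    \State fathom $v$
  \Else
    \State $A\gets$ an element of $\actions(\tree,v)$ with the largest $\ascore(\tree,v,A)$\label{line:action}
    \If{$\fathom(\tree,v,A)$ or $\children(\tree,v,A)$ is empty}
      \State fathom $v$
    \Else
      \State attach the nodes of $\children(\tree,v,A)$ below $v$
    \EndIf
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

For the tree to be well defined, ties must be resolved in a fixed way. We allow any deterministic rule that depends only on the execution so far and on the set of maximizers.

\begin{definition}[Path-wise functions~\cite{BDSV18,BPSV21Improved}]
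Write $\tree_v$ for the path in $\tree$ from the root to $v$. A function $f(\tree,v)$ or $f(\tree,v,A)$ is \emph{path-wise} if replacing $\tree$ by $\tree_v$ never changes its value.
\end{definition}

The functions $\actions$ and $\children$ are assumed to be path-wise, whereas $\fathom$ may inspect the whole tree. The scores are built from four fixed path-wise rules and two parameters $\mu,\lambda\in[0,1]$:
\[
\ascore_\mu=\mu\cdot\ascore_1+(1-\mu)\cdot\ascore_2,
\qquad
\nscore_\lambda=\lambda\cdot\nscore_1+(1-\lambda)\cdot\nscore_2 .
\]

\subsection{Problem formulation}

A cost is \emph{tree-constant} if it is determined by the input and the tree that the search builds. The number of nodes is the main example. Fix such a cost, let $\cost_{\mu,\lambda}(Q)$ be its value when Algorithm~\ref{alg:TS} runs on $Q$ with $\ascore_\mu$ and $\nscore_\lambda$, and put
\[
\cF=\{\cost_{\mu,\lambda}:\mu,\lambda\in[0,1]\}.
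\]
Inputs are drawn independently from an arbitrary unknown distribution. The \emph{sample complexity} $N_\cF(\varepsilon,\delta)$ is the number of draws needed so that, with probability at least $1-\delta$, every function in $\cF$ has sample mean within $\varepsilon$ of its expectation.

\section{Generalization guarantees for tree search}\label{sec:tree}

The proof has two steps. We first list all the scores that can arise on one input, and then count the points at which their order changes. Set
\[
L=4(kb)^\Delta .
\]

\begin{lemma}\label{lem:list}
Suppose $kb\ge2$, and fix an input $Q$. Let $S_Q$ be the set of affine functions
\[
t\mapsto\nscore_t(\tree,v)\qquad\text{and}\qquad t\mapsto\ascore_t(\tree,v,A),
\]
where $(\tree,v)$ and $(\tree,v,A)$ range over all candidates examined at lines~\ref{line:node} and~\ref{line:action} of Algorithm~\ref{alg:TS}, in all runs on $Q$ with all values of $(\mu,\lambda)$. Then $|S_Q|\le L$.
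\end{lemma}

\begin{proof}
Call a path from the root \emph{reachable} if it appears in at least one of these runs. A reachable path of depth $j+1$ is obtained from a reachable path $P$ of depth $j$, ending at some node $v$, by choosing an action $A$ and then a child. Since $\actions$ and $\children$ are path-wise, these choices come from $\actions(P,v)$ and $\children(P,v,A)$, whatever the rest of the tree may be. So $P$ has at most $kb$ such extensions, and there are at most $(kb)^j$ reachable paths of depth $j$.

The scores are path-wise too. Hence each reachable path contributes one node-score function and, if its depth is less than $\Delta$, at most $b$ action-score functions. Therefore
\[
|S_Q|\le\sum_{j=0}^{\Delta}(kb)^j+b\sum_{j=0}^{\Delta-1}(kb)^j\le 2\sum_{j=0}^{\Delta}(kb)^j\le L.\qedhere
\]
\end{proof}

Inputs $Q_1,\dots,Q_N$ are \emph{shattered} by $\cF$ if there are thresholds $r_1,\dots,r_N$ for which the vector $(\mathbf 1[f(Q_i)>r_i])_{i=1}^N$ takes all $2^N$ values as $f$ ranges over $\cF$. The \emph{pseudo-dimension} $\pdim(\cF)$ is the largest size of a shattered set.

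\begin{theorem}\label{thm:main}
For every tree-constant cost, $\pdim(\cF)\le 24\Delta\log(kb)$. In particular, $\pdim(\cF)=O(\Delta^2\log k+\Delta\log b)$.
\end{theorem}

\begin{proof}
If $kb=1$, the search never has a choice, so $\cF$ consists of one function and $\pdim(\cF)=0$. Assume $kb\ge2$, and let $Q_1,\dots,Q_N$ be shattered, with $N\ge1$.

For each $i$ and each pair of distinct functions $f,g\in S_{Q_i}$, mark the point of $[0,1]$ where they agree, if there is one. Distinct affine functions agree at most once, so by Lemma~\ref{lem:list} there are at most $N\binom L2$ marks. The marked points and the intervals left after removing them partition $[0,1]$ into at most $2N\binom L2+1\le NL^2$ \emph{pieces}. On each piece, each of the differences $f-g$ is always positive, always negative, or always zero.

Suppose that $\mu,\mu'$ lie in a common piece and that $\lambda,\lambda'$ lie in a common piece. Run Algorithm~\ref{alg:TS} on $Q_i$ with $(\mu,\lambda)$ and with $(\mu',\lambda')$ side by side. If the runs have agreed up to line~\ref{line:node} or line~\ref{line:action} of some round, then they compare the same members of $S_{Q_i}$ there, find the same maximizers, and make the same choice. No other step, including a call to $\fathom$, reads the parameters. So the runs never diverge, and their costs are equal.

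Thus the vector $(\cost_{\mu,\lambda}(Q_i))_{i=1}^N$ is determined by a pair of pieces, and shattering forces
\[
2^N\le (NL^2)^2 .
\]
If $N\ge16$, then $N^2\le2^{N/2}$, so $N\le8\log L=16+8\Delta\log(kb)$. This bound is trivial if $N<16$, and it is at most $24\Delta\log(kb)$ because $\Delta\log(kb)\ge1$.
\end{proof}

The passage to sample complexity is standard. A class $\cF$ with values in $[-H,H]$ satisfies $N_\cF(\varepsilon,\delta)=O\big((H/\varepsilon)^2(\pdim(\cF)+\log(1/\delta))\big)$~\cite{AB99,LLS01}. For costs in this range we conclude that
\[
N_\cF(\varepsilon,\delta)=O\left(\frac{H^2}{\varepsilon^2}\left(\Delta\log(kb)+\log\frac1\delta\right)\right).
\]

\subsection{Multiple actions and scoring rules}

Balcan et al.~\cite{BPSV21Improved} also allow $d$ types of action. In that variant, line~\ref{line:action} picks, for each type $i$, a highest-scoring action $A_i$ from a path-wise set of size at most $b_i$. The functions $\fathom$ and $\children$ then receive $(A_1,\dots,A_d)$.

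We treat this variant together with a richer family of scores. Let the parameter be a vector $\theta\in\Theta\subseteq\R^p$, where $p\ge1$. Suppose that the node score and each of the $d$ action scores has the form $s_0+\theta_1s_1+\dots+\theta_ps_p$, each with its own path-wise rules $s_0,\dots,s_p$. The only substantive change to the proof is that crossing points become hyperplanes. Appendix~\ref{app:multi} gives the details.

\begin{theorem}\label{thm:multi}
In this setting, every tree-constant cost satisfies
\[
\pdim(\{\cost_\theta:\theta\in\Theta\})\le12\,p\,\Delta\log(kb_1\cdots b_d).
\]
\end{theorem}

The multiple-action theorem of~\cite{BPSV21Improved} asserts~\eqref{eq:old} when $d=O(1)$, $p=d+1$, and all $b_i\le b$. In that case Theorem~\ref{thm:multi} gives $O(\Delta\log(kb))$.

\subsection{A matching lower bound}

For $\Delta\ge2$, the next result shows that Theorem~\ref{thm:main} is optimal up to its constant. We prove it in Appendix~\ref{app:lower}.

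\begin{theorem}\label{thm:lower}
For all $\Delta$, $k$, and $b$, there are an instantiation of Algorithm~\ref{alg:TS} and a tree-constant cost with values in $\{0,1\}$ such that $\pdim(\cF)\ge\lfloor\Delta\log b+(\Delta-1)\log k\rfloor$.
\end{theorem}

\section{Branch-and-cut for integer programming}

In B\&C, the root is an IP with $n$ variables and the other nodes are its subproblems. Branching creates $k=2$ children, and a node is fathomed when its linear relaxation is infeasible, has an integral optimum, or cannot improve on the best solution found so far. Any score computed from the subproblem alone is path-wise. As in~\cite{BPSV21Improved}, we take $\Delta=O(n)$. This is automatic for single-variable branching on binary IPs.

\subsection{Improved bounds for branch-and-cut}

\begin{corollary}\label{cor:bc}
Suppose each node offers at most $b_1$ ways to branch and at most $b_2$ choices of cutting planes, both sets being path-wise. Let branching, cut selection, and node selection each use a tunable linear combination of $\ell$ path-wise rules. Then, for any tree-constant cost, the resulting class has pseudo-dimension $O(\ell n\log(b_1+b_2))$.
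\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:multi} with $d=k=2$ and $p=3\ell$, and use $2b_1b_2\le(b_1+b_2)^2$.
\end{proof}

\subsection{Comparison to existing bounds}

For $\ell=2$, the corresponding bound in~\cite{BPSV21Improved} is $O(n^2+n\log(b_1+b_2))$. Corollary~\ref{cor:bc} removes the first term, giving $O(n\log n)$ whenever $b_1$ and $b_2$ are polynomial in $n$. When there are exponentially many candidates, as with branching on arbitrary subsets of the variables, the two bounds have the same order.

For single-variable branching on binary IPs with two path-wise rules and a fixed node-selection policy, Balcan et al.~\cite{BDSV18} obtained $O(n^2)$. We obtain $O(n\log n)$, and $O(\ell n\log n)$ with $\ell$ rules. The fixed policy need not be path-wise, since we may set $\nscore\equiv0$ and use the policy to break ties.

\section{Conclusions and future research}

We proved the main theorem of~\cite{BPSV21Improved}, with an optimal dependence on the depth, by counting the paths that can occur under all parameter settings at once. Our lower bound uses an artificial search problem and an artificial cost. It does not decide whether $O(n\log n)$ is tight for the tree size of B\&C under the scoring rules used in practice. Our count also needs finite action sets, so infinite families of cuts or disjunctions call for additional structure, such as that developed in~\cite{BPSV22}.

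\begin{thebibliography}{99}

\bibitem{AB99}
M.~Anthony and P.~L. Bartlett.
\emph{Neural Network Learning: Theoretical Foundations}.
Cambridge University Press, 1999.

\bibitem{BDDKSV21}
M.-F. Balcan, D.~DeBlasio, T.~Dick, C.~Kingsford, T.~Sandholm, and E.~Vitercik.
How much data is sufficient to learn high-performing algorithms? Generalization guarantees for data-driven algorithm design.
In \emph{STOC}, 2021.

\bibitem{BDSV18}
M.-F. Balcan, T.~Dick, T.~Sandholm, and E.~Vitercik.
Learning to branch.
In \emph{ICML}, 2018. arXiv:1803.10150.

\bibitem{BPSV21Sample}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik.
Sample complexity of tree search configuration: Cutting planes and beyond.
In \emph{NeurIPS}, 2021. arXiv:2106.04033.

\bibitem{BPSV21Improved}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik.
Improved sample complexity bounds for branch-and-cut.
arXiv:2111.11207, 2021.

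\bibitem{BPSV22}
M.-F. Balcan, S.~Prasad, T.~Sandholm, and E.~Vitercik.
Structural analysis of branch-and-cut and the learnability of Gomory mixed integer cuts.
In \emph{NeurIPS}, 2022. arXiv:2204.07312.

\bibitem{BHLM19}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem{CB25}
H.~Cheng and A.~Basu.
Generalization guarantees for learning score-based branch-and-cut policies in integer programming.
In \emph{NeurIPS}, 2025. arXiv:2505.11636.

\bibitem{GR17}
R.~Gupta and T.~Roughgarden.
A PAC approach to application-specific algorithm selection.
\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017. arXiv:1511.07147.

\bibitem{LLS01}
Y.~Li, P.~M. Long, and A.~Srinivasan.
Improved bounds on the sample complexity of learning.
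\emph{Journal of Computer and System Sciences}, 62(3):516--527, 2001.

\bibitem{SO22}
S.~Sakaue and T.~Oki.
Sample complexity of learning heuristic functions for greedy-best-first and A* search.
In \emph{NeurIPS}, 2022. arXiv:2205.09963.

\bibitem{Sharma26}
D.~Sharma.
Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms.
arXiv:2611.41887, 2026.

\end{thebibliography}

\appendix

\section{Multiple actions and scoring rules}\label{app:multi}

We use the classical count of the faces of a hyperplane arrangement, and include its proof.

\begin{lemma}\label{lem:signs}
For $m\ge p\ge1$, any $m$ affine functions on $\R^p$ realize at most $(2em/p)^p$ sign vectors in $\{-,0,+\}^m$.
\end{lemma}

\begin{proof}
Let $C(m,p)$ be the largest possible number, so that $C(0,p)=C(m,0)=1$. The sign vectors of the first $m-1$ functions partition $\R^p$ into convex cells. If the last function is constant, it splits no cell. Otherwise it can split only the cells that meet its zero hyperplane, each into at most three parts. There are at most $C(m-1,p-1)$ such cells. Thus $C(m,p)\le C(m-1,p)+2C(m-1,p-1)$, and induction gives $C(m,p)\le\sum_{j=0}^p2^j\binom mj$. For $m\ge p\ge 1$ this is at most $2^p(em/p)^p$.
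\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Regard $(A_1,\dots,A_d)$ as a single action whose score is the sum of the $d$ scores. A tuple maximizes this sum exactly when each entry maximizes its own score, so with ties broken entry by entry the search is unchanged. We may therefore assume that there is one type of action and that $b=b_1\cdots b_d$. As before, we may also assume $kb\ge2$.

The proof of Lemma~\ref{lem:list} makes no use of the number of parameters. So $|S_Q|\le L$ still holds, where $S_Q$ now consists of affine functions of $\theta\in\R^p$. Let $Q_1,\dots,Q_N$ be shattered, and put $x=N/p$. If $x<10$, the claimed bound holds, so assume $x\ge10$.

Take one difference $f-g$ for each $i$ and each pair of distinct $f,g\in S_{Q_i}$. There are at most $NL^2/2$ of these. If two parameter vectors give all the differences the same signs, their runs on each $Q_i$ find the same maximizers at every step and never diverge. Lemma~\ref{lem:signs} now gives $2^N\le(eNL^2/p)^p$, that is, $2^x\le exL^2$. Since $ex\le2^{x/2}$ for $x\ge10$, we obtain
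\[
x\le4\log L=8+4\Delta\log(kb)\le12\Delta\log(kb).\qedhere
\]
\end{proof}

\section{Analysis of the lower bound}\label{app:lower}

The construction makes the tree record the leading digits of $\mu$ and $\lambda$. This is a form of the standard bit-extraction technique (see~\cite{BHLM19}). Sharma~\cite{Sharma26} uses related encodings to prove lower bounds for other configuration problems.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lfloor\log(b^\Delta k^{\Delta-1})\rfloor$, and assume $N\ge1$. A node is a tuple $(i,j,I,J)$, where $i\in\{1,\dots,N\}$, $j$ is the depth, and $I,J\subseteq[0,1]$ are closed intervals. The inputs are $Q_i=(i,0,[0,1],[0,1])$. The actions at $(i,j,I,J)$ are the $b$ equal parts $I'$ of $I$. Action $I'$ produces the children $(i,j+1,I',J')$, one for each of the $k$ equal parts $J'$ of $J$. The function $\fathom$ is true exactly when the tree already contains a node of depth $\Delta$.

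For an interval $X$ with midpoint $c$, let
\[
h_X(t)=2ct-c^2=t^2-(t-c)^2 .
\]
Among several intervals, $h_X(t)$ is largest for the one whose midpoint is nearest to $t$, and $h_X\le1$ on $[0,1]$. Give action $I'$ the score $h_{I'}(\mu)$. Give node $(i,j,I,J)$ the score $h_J(\lambda)$ if $j=\Delta-1$, and the score $2$ otherwise. These scores are path-wise. They have the required form because any affine $h$ satisfies $h(t)=t\,h(1)+(1-t)\,h(0)$.

Let $I^*$ be one of the $b^\Delta$ equal parts of $[0,1]$, let $J^*$ be one of the $k^{\Delta-1}$ equal parts of $[0,1]$, and take $\mu$ and $\lambda$ to be their respective midpoints. At every node it expands, the search chooses the unique action that contains $I^*$. It first expands all nodes of depth less than $\Delta-1$, which creates $k^{\Delta-1}$ nodes of depth $\Delta-1$. It next expands the one with $J=J^*$, whose children have $I=I^*$. After that it fathoms every leaf. The final tree therefore determines $(I^*,J^*)$.

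There are $b^\Delta k^{\Delta-1}\ge2^N$ such pairs, so we can fix a map $\varphi$ from them onto $\{0,1\}^N$. Define the cost of the tree just described, with root $Q_i$, to be the $i$th bit of $\varphi(I^*,J^*)$, and give all other trees cost $0$. This cost is tree-constant, and $Q_1,\dots,Q_N$ are shattered with thresholds $1/2$.
\end{proof}

\end{document}
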